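# The Limit on Hedges in Fuzzy Linguistic Logic Programming and its Effect on Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

In fuzzy linguistic logic programming, introduced by Le, Liu and Tran, truth values are terms with at most $l$ hedges, and the depth $l$ is chosen in advance. The paper studies the *failure set* of an answer to a ground query, i.e., the set of depths at which that answer is not correct. It shows that:

(i) for inverse mappings of hedges given by a finite table, including those of Le et al., answers stabilise from an explicit depth on, and the bound is nearly tight;

(ii) for inverse mappings recognised by finite automata, every failure set is existentially definable from addition and the base-$b$ digit sum, where $b$ is the number of hedges;

(iii) conversely, if there are $q\ge2$ strengthening and $q$ weakening hedges and rule bodies may use the Łukasiewicz conjunction, one fixed finite-state choice of mappings yields every such set, up to finitely many depths; and

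(iv) for finite-state mappings, correctness at *every* depth is decidable, whereas for the mappings in (iii), correctness at *some* depth is undecidable.

## 1 Introduction

People who grade statements by words such as *VeryTrue* or *VeryProbablyTrue* do not say how many hedges a word may contain. A formal system with finitely many truth values must make that decision for them. It is therefore natural to ask how far its conclusions depend on the decision.

Fuzzy linguistic logic programming (Le et al. 2009) combines the fuzzy logic programming of Vojtáš (2001) with the hedge algebras of Nguyen and Wechler (1990, 1992). Hedges in rule bodies are interpreted by *inverse mappings*, a notion going back to Dinh-Khac et al. (2006). The truth domain is cut off at $l$ hedges, on the ground that longer terms are hard to tell apart. However, the Łukasiewicz t-norm is computed from the positions of terms in that domain, and these positions change with $l$.

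Later work on the framework gives further semantic results and tabulation procedures (Le and Tran 2014; Le and Liu 2015), and Lanzinger et al. (2024) give complexity bounds for fuzzy Datalog over arbitrary t-norms. These results concern one truth domain at a time. For Łukasiewicz logic without hedges, Aguzzoli and Ciabattoni (2000) bound the size of the finite chains needed to test validity. We know of no earlier study of a fixed linguistic program as $l$ varies.

In this work, we determine which sets of depths can occur. If the inverse mappings are given by a table, only finite and cofinite sets do. If they are given by finite automata, one might expect ultimately periodic sets, and this is so for algebras with two hedges. With the four hedges *Very*, *More*, *Probably* and *Little*, the failure sets are, up to finitely many depths, exactly the sets existentially definable from addition and the base-4 digit sum. The reason is that the position of a term is a positional numeral plus a count of its hedges, and recursion can exploit the count.

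Our tools come from automata theory. Coding runs by numbers is due to Büchi (1960), and Starchak (2023) relates Parikh automata to existential formulae that compare bit counts. Draghici et al. (2023) decide existential arithmetic with $2^x$ and regular predicates. Our Lemma 2 uses their observation that a positional counter, once started, soon outgrows an ordinary counter. Least solutions of integer equations like those in Section 4 were studied by Gawlitza and Seidl (2007).

Section 2 gives a motivating example, and Section 3 fixes the setting. Sections 4 and 5 treat tabular and finite-state inverse mappings, respectively. Section 6 derives the decidability results, and Section 7 concludes.

## 2 Motivation

The *running algebra* is that of Le et al. (2009, Example 4). Its hedges are $V,M,P,L$, and $T$ abbreviates *True*. The *standard* inverse mappings are those of their Example 3; in particular, $P^-(\sigma MT)=\sigma VT$ for every string $\sigma$ of hedges, and $P^-(T)=MT$.

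Suppose that a trip has four legs, and that a leg is safe if the driver and the car are probably both reliable:

$$(driver.VT),\qquad (car.VT),$$
$$(leg\leftarrow_G P\wedge_L(driver,car).1),\qquad (trip\leftarrow_G\wedge_L(leg,leg,leg,leg).1).$$

The best answer to $?trip$ is $PT$ for $l=1$, $PVT$ for $l=2$, and $PV^{l-1}T$ in general. Thus, the conclusion that the trip is safe with truth value at least *VeryTrue* fails for $l\le2$ and holds for $l\ge3$. Yet no truth value in the program or in the conclusion has more than one hedge.

We would like to know whether such changes must stop, and whether we can check that a conclusion is unaffected by them.

## 3 Linguistic truth domains of varying depth

### 3.1 Limited hedge algebras

Fix a linear symmetric hedge algebra with primary terms $c^-<c^+$, weakening hedges $h_{-q},\dots,h_{-1}$ and strengthening hedges $h_1,\dots,h_p$, where $p,q\ge1$. Let $h_0$ be the identity, and put

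$$b=p+q,\qquad S_j=\frac{b^{j+1}-1}{b-1}.$$

The truth domain $\overline X_l$ of *depth* $l$ consists of $0,W,1$ and the terms with at most $l$ hedges, distinct strings being distinct values. The terms $hx$ are the *children* of $x$, and $H_l(x)$ is the set of terms $\sigma x$ in $\overline X_l$. If $x$ has $j$ hedges, then $|H_l(x)|=S_{l-j}$. The linear order has the following description (Le et al. 2009, Section 3).

- We have $0<H_l(c^-)<W<H_l(c^+)<1$, and every $H_l(x)$ is an interval.
- If $x$ has children, the sequence $h_{-q}x,\dots,h_0x,\dots,h_px$ is increasing or decreasing. This is the *direction* of $x$.
- The direction of $c^+$ is increasing, and that of $c^-$ is decreasing. Whether $hx$ has the direction of $x$ depends only on $h$.

The *index* $\mathrm{idx}_l(x)$ is the number of values below $x$. The index of $1$ is $n_l=2S_l+2$. The *loss* of $x$ is $n_l-\mathrm{idx}_l(x)$. The Gödel t-norm $\mathcal C_G$ is the minimum, and the Łukasiewicz t-norm $\mathcal C_L$ adds losses, capping the sum at $n_l$.

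A *family of inverse mappings* gives, for every $l$, monotone maps $h^-:\overline X_l\to\overline X_l$ fixing $0,W,1$ such that

$$h^-(hc^+)=c^+,\qquad r\le r'\Rightarrow h_r^-(x)\ge h_{r'}^-(x),\qquad h_0^-(x)=x. \tag{1}$$

### 3.2 Programs and failure sets

A program $\mathcal P$ is a finite function-free set of facts $(A.r)$ and rules $(A\leftarrow_i B.r)$, where $i\in\{G,L\}$. Bodies are built from atoms by hedges, $\wedge$ (minimum), $\vee$ (maximum) and $\wedge_L$ (that is, $\mathcal C_L$). The last connective is admitted in bodies as in Sections 5.2 and 6 of Le et al. (2009).

An interpretation $f$ is a model if $f(A)\ge r$ for all ground instances of facts, and $f(A)\ge\mathcal C_i(f(B),r)$ for all ground instances of rules. Let $\mathcal M_l$ be the least model at depth $l$. An answer $t$ to a ground query $?A$ is correct at depth $l$ iff $\mathcal M_l(A)\ge t$.

**Definition 1 (Failure set).** A depth $l\ge1$ is *admissible* if $\overline X_l$ contains $t$ and all truth values of $\mathcal P$. The *failure set* of $(\mathcal P,A,t)$ is the set of admissible $l$ with $\mathcal M_l(A)<t$.

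Statements about every depth or some depth refer to admissible depths.

By grounding the program and naming subformulae, we obtain the *equations of* $\mathcal P$, which do not depend on $l$. Each unknown $x$ has one equation, of one of the forms

$$x=r,\quad x=\min(y,z),\quad x=\max(y,z),\quad x=\mathcal C_L(y,r),\quad x=\mathcal C_L(y,z),\quad x=h^-(y),$$

where $r$ is $0$ or a truth value of $\mathcal P$. Their least solution gives $\mathcal M_l$. By Tarski (1955), it lies below every assignment in which each unknown is at least its right-hand side.

### 3.3 Indexes of terms

The *spelling* of a term is its primary term followed by its hedges in order of application, padded with blanks to length $l+1$. The values $0,W,1$ are padded likewise.

**Lemma 1.** *A finite automaton reading the spelling of $x\in\overline X_l$ can output pairs $(d_i,g_i)$, $0\le i\le l$, such that*

$$(b-1)\,\mathrm{idx}_l(x)=\sum_{i=0}^l d_ib^{\,l+1-i}+\sum_{i=0}^l\big((b-1)g_i-d_i\big). \tag{2}$$

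*Proof.* For the first letters $0,c^-,W,c^+,1$, let $(d_0,g_0)$ be $(0,0),(0,1),(1,1),(1,2),(2,2)$, respectively.

Suppose $x$ is a term with $j$ hedges, and let $x_i$ be its ancestor with $i$ hedges. For $1\le i\le j$, let $d_i$ be the number of children of $x_{i-1}$ below $x_i$. Let $g_i$ be $1$ if $x_{i-1}<x_i$, and $0$ otherwise. If $j<l$, let $d_{j+1}$ be the number of children of $x$ below $x$. All remaining entries are $0$. The automaton only needs to track the direction and the end of the term.

Counting the subtrees and single values below $x$ gives $\mathrm{idx}_l(x)=\sum_i(d_iS_{l-i}+g_i)$, which is (2). ∎

## 4 Tabular inverse mappings

A *$k$-landmark* is either a fixed element of $\overline X_k$, or the least or the greatest element of $H_l(u)$ for a fixed term $u$ with at most $k$ hedges. It is regarded as a function of $l>k$.

**Definition 2 (Tabular family).** A family is *$k$-tabular* if each $h^-$ sends each term with fewer than $k$ hedges to a $k$-landmark and, for each term $u$ with $k$ hedges, one of the following holds:

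(i) $h^-$ is constant on $H_l(u)$, with a $k$-landmark as its value;

(ii) $h^-(\sigma u)=\sigma u'$ for a fixed term $u'$ with $k$ hedges and the direction of $u$.

In case (ii), $h^-$ adds $\mathrm{idx}_l(u')-\mathrm{idx}_l(u)$ to indexes. A $k$-tabular family is also $(k+1)$-tabular. The standard family is 2-tabular, as can be read off from the cases of its definition.

**Theorem 1.** *Suppose the family is $k$-tabular and the truth values of $\mathcal P$ lie in $\overline X_k$. Let $\mathcal P$ have $E$ equations, $J$ of them of the form $x=\mathcal C_L(y,z)$. Let $l_0$ be the least integer with*

$$b^{\,l_0-k}>2^{J+3}\,b\,(k+3)\,E.$$

*Then, for every ground atom $A$, there are integers $\alpha,\beta$ such that*

$$(b-1)\,\mathrm{idx}_l(\mathcal M_l(A))=\alpha b^{\,l-k}+\beta\qquad\text{for all }l\ge l_0.$$

*An answer $t\in\overline X_k$ is correct either at all depths $l\ge l_0$ or at none of them.*

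*Proof.* Call an integer-valued function $(\alpha b^{l-k}+\beta)/(b-1)$ of $l$, with $\alpha,\beta\in\mathbb Z$, a *form of weight* $|\beta|$. Put $B=b(k+3)$ and $\Omega=2^{J+1}BE$. A form of weight at most $4\Omega$ has constant sign for $l\ge l_0$.

The index of a landmark is a form of weight at most $B$. For fixed values this is immediate from (2). For the ends of $H_l(u)$, where $u$ has $j$ hedges, the pairs after position $j$ are all $(0,0)$ or all $(b-1,1)$. They contribute $0$ or $b^{l+1-j}-b$ to (2).

First, fix $l\ge l_0$. We show that all indexes in the least solution are values of forms of weight at most $\Omega$. Mark unknowns one at a time, as long as possible. An unknown may be marked if:

(a) its value is that of a landmark;

(b) it is a minimum or maximum and equals a marked argument; or

(c) it is given by $\mathcal C_L$ or by a hedge, and all its unknown arguments are marked.

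The index of a newly marked unknown is a landmark index, an earlier index plus a difference of two landmark indexes, or a sum of two earlier indexes minus $n_l$. The last case occurs at most $J$ times. Hence, all marked unknowns have forms of weight at most $\Omega$.

Suppose some unknowns remain unmarked. They are nonzero by (a). Lower the index of each of them by one. No right-hand side increases, and the right-hand side of an unmarked $x$ drops by at least one:

- For a minimum, an argument equal to $x$ is unmarked.
- For a maximum, all arguments equal to $x$ are unmarked, and the others were already smaller.
- For $\mathcal C_L$, the value is nonzero and some argument is unmarked.
- For $x=h^-(y)$, the unknown $y$ is unmarked. By (a), its value lies in an interval of type (ii) and is not the least element of that interval.

So each unknown is still at least its right-hand side, contradicting leastness. Thus, all unknowns are marked.

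Second, let $\varphi$ be a tuple of forms of weight at most $\Omega$. Whether $\varphi(l)$ lies in $[0,n_l]^E$ and solves the equations is determined by signs of forms of weight at most $4\Omega$. It is therefore independent of $l\ge l_0$.

Let $\varphi$ and $\psi$ be such tuples giving the least solutions at depths $l_1,l_2\ge l_0$. Both are solutions at both depths, so $\varphi(l_1)\le\psi(l_1)$ and $\psi(l_2)\le\varphi(l_2)$. The components of $\varphi-\psi$ have constant signs, and hence $\varphi=\psi$. Finally, the comparison with the landmark $t$ is constant for the same reason. ∎

**Corollary 1.** *For a tabular family on the running algebra and all large $l$, the value $\mathcal M_l(A)$ is either constant or equal to $\sigma V^{l-c}u$, for a fixed string $\sigma$, integer $c$ and term $u$.*

*Proof.* In Theorem 1 we have $0\le\alpha\le2b^{k+1}$. Each such $\alpha$ is the leading coefficient for an end of one of the $2b^{k+1}$ intervals $H_l(v)$, where $v$ has $k+1$ hedges. These intervals grow without bound, and only elements of $\overline X_k$ lie outside them. So the answer is eventually constant, or lies in one $H_l(v)$ at a fixed distance from an end.

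The ends are $V^{l-k-2}hv$ with $h\in\{V,L\}$. Hence, in the second case the answer has a fixed position in $H_l(V^{l-c}hv)$ for some constant $c$. Since $V$ preserves direction, this position determines $\sigma$. ∎

**Example 1.** The bound $l_0$ is nearly tight. Take the running algebra, the standard family, $k\ge2$ and $e\ge J\ge1$. Use the fact $(a_0.1)$ and, for $0\le i<e$, the rules

$$(a_i'\leftarrow_L a_i.VT),\qquad(a_i''\leftarrow_L a_i'.VT),\qquad(a_{i+1}\leftarrow_G P\,a_i''.1).$$

Twice the loss of $VT$ is $S_{l-1}+1$, and $P^-$ subtracts $S_{l-1}$ from losses in $H_l(MT)$. So one round turns a loss $z<S_{l-1}$ into $z+1$, and any other loss into one exceeding $S_{l-1}$.

Add the rules $(a_{i+1}\leftarrow_G\wedge_L(a_i,a_i).1)$ for $e\le i<e+J$. The loss of $V^kT$ is $(2\cdot4^{l-k}+1)/3\le S_{l-1}$. Thus, the answer $V^kT$ to $?a_{e+J}$ is correct iff $3\cdot2^Je\le2\cdot4^{l-k}+1$. Since $E=\Theta(e)$, correctness changes at depth $l_0-O(\log k)$.

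## 5 Finite-state inverse mappings

A relation given on every $\overline X_l$ is *finite-state* if the tuples of spellings satisfying it, read in parallel, form a regular language. The order is finite-state. By the closure properties of regular languages, so is every relation first-order definable from finite-state ones.

**Definition 3 (Finite-state family).** A family of inverse mappings is *finite-state* if the graph of each $h^-$ is finite-state.

Let $s(x)$ be the sum of the base-$b$ digits of $x$. A set of positive integers is *existentially definable* if it is defined by an existential formula of $\langle\mathbb N;0,1,+,s\rangle$.

We use two classical results, both effective. Every formula of Presburger arithmetic is equivalent to a Boolean combination of linear inequalities and congruences (Presburger 1929). The set of letter-count vectors of a regular language is Presburger definable (Parikh 1966).

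### 5.1 Digit systems

Let $\Sigma$ be a finite alphabet with a map $d:\Sigma\to\mathbb Z^a$. For $w=w_1\dots w_n$, put $\mathrm{val}(w)=\sum_id(w_i)b^{n-i}$, and let $\mathrm{cnt}(w)$ be the vector of letter counts. Let $\hat l$ be the number of base-$b$ digits of $l\ge1$.

**Definition 4 (Digit system).** A *digit system* consists of such $\Sigma$ and $d$, a regular language $\mathcal L\subseteq\Sigma^*$, and a Boolean combination $\Theta(l,\hat l,x,z)$ of linear inequalities and congruences with integer coefficients. A *solution for $l$* is a word $w\in\mathcal L$ satisfying $\Theta(l,\hat l,\mathrm{val}(w),\mathrm{cnt}(w))$. The system *defines* the set of $l$ that have a solution. It is *short* if $\Theta$ has a conjunct $|w|<\hat l+c$, with $c$ constant.

A truth value of depth $l$ has only $l$ places in which to store witnesses. We therefore need the following lemma.

**Lemma 2.** *The set defined by a digit system is effectively a finite union of sets defined by short systems. Given a system and $l$, one can decide whether there is a solution for $l$, and whether there are infinitely many.*

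*Proof.* The *rank* of a system is the dimension of the span of the $x$-parts of its inequalities. We use induction on the rank.

Residues of $\mathrm{val}(w)$ can be tracked by an automaton. Hence, after splitting into finitely many cases, we may assume that $\Theta$ is a conjunction of inequalities and of congruences not involving $x$. Call this *normalisation*; it does not enlarge the span.

We use the following estimate. Let $\lambda$ be a linear form with $|\lambda(d(\gamma))|\le R$ for all letters $\gamma$, where $R\ge1$. Then

$$|\lambda(\mathrm{val}(u))|\ge2R\ \Rightarrow\ |\lambda(\mathrm{val}(uv))|>R\,b^{|v|},\text{ with the same sign}. \tag{3}$$

Indeed, $\mathrm{val}(uv)=b^{|v|}\mathrm{val}(u)+\mathrm{val}(v)$ and $|\lambda(\mathrm{val}(v))|<Rb^{|v|}$.

*Step 1: removing a prefix.* Let $D$ be the matrix of the $x$-parts, and choose $R$ as above for all its rows. Call $u$ *low* if $\|D\,\mathrm{val}(u')\|_\infty<2R$ for all proper prefixes $u'$ of $u$. Every word factors as $uv$, where $u$ is low and either $v$ is empty or $\|D\,\mathrm{val}(u)\|_\infty\ge2R$.

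Classify the low words by $D\,\mathrm{val}(u)$ and by the state they reach in a deterministic automaton for $\mathcal L$. There are finitely many classes. Each is regular, since an automaton can store the bounded vector $D\,\mathrm{val}(u')$ of the current prefix. So the count vectors of a class are Presburger definable.

The case of empty $v$ now gives a Presburger condition on $l,\hat l$. This is a short system whose language contains only the empty word.

In the other case, fix a class and a representative $u_0$. For $u$ in the class, $D\,\mathrm{val}(uv)=D\,\mathrm{val}(u_0v)$. Quantify $\mathrm{cnt}(u)$ existentially and eliminate quantifiers, treating the entries of $D\,\mathrm{val}(u_0v)$ as variables. We obtain a system whose solutions are the words $u_0v$ such that $uv$ is an old solution for some $u$ in the class. Its $x$-parts lie in the row space of $D$. Normalise it.

*Step 2: lowering the rank.* Choose $R'$ as above for all $x$-parts of the new system. Given a word $w'$ of length $e$ beginning with $u_0$, call an $x$-part $\lambda$ *large* if $|\lambda(\mathrm{val}(w'))|\ge2R'$.

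If the parts that are not large spanned the row space of $D$, then $\|D\,\mathrm{val}(w')\|_\infty$ would be bounded by a computable constant independent of $e$. By (3), it exceeds $b^{e-|u_0|}$. So we can choose $e$ such that, for every $w'$, these parts span a proper subspace.

Let $w$ begin with $w'$. By (3), a large part has absolute value above $b^{|w|-e}$ at $\mathrm{val}(w)$, and $w'$ determines its sign. The rest of its inequality has absolute value at most $C(|w|+l)$, for a constant $C$. If $|w|\ge\hat l+c$ with $c\ge1$, then $|w|+l\le(c+1)b^{|w|-c}$. Hence, for a suitable $c\ge e$, the prefix $w'$ determines the truth of every inequality with a large part.

The solutions with $|w|<\hat l+c$ form a short system. For the others, split according to $w'$, add the conjunct $|w|\ge\hat l+c$, and replace each inequality with a large part by its truth value. The added conjunct does not involve $x$, so the rank drops. At rank $0$, Step 1 has only the case of empty $v$. This proves the first assertion.

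For a given $l$, a short system has finitely many candidate solutions, so existence is decidable. Infinitude is decided by the same induction. For empty $v$, it is a Presburger question. Otherwise, a class gives infinitely many solutions iff the new system has infinitely many, or some $v$ admits infinitely many vectors $\mathrm{cnt}(u)$. The latter is a Presburger condition on $D\,\mathrm{val}(u_0v)$ and $\mathrm{cnt}(v)$, and thus an existence question for a digit system. In Step 2, all but finitely many solutions belong to the systems of smaller rank. ∎

**Lemma 3.** *Digit systems define exactly the existentially definable sets. For each such set one can compute a constant $C$ and an existential definition such that:*

*(i) its quantifier-free part is a disjunction of conjunctions of linear inequalities and equations $v=s(u)$;*

*(ii) every member $l$ has witnesses that are all at most $Cl$.*

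*Proof.* Given a formula, name its subterms by new variables, and let $w$ list the digits of all variables in parallel. Digit sums are linear in $\mathrm{cnt}(w)$, so we obtain a digit system.

Conversely, by Lemma 2 it suffices to treat a short system. The relation $Z=b^n$ is expressed by $s(Z)=1$ and $s(Z-1)=(b-1)n$. This also defines $\hat l$, through $l<b^{\hat l}\le bl$.

Take an automaton for $\mathcal L$ and, by a disjunction, fix its final state. Introduce a variable $X_\tau$ for each transition, and require

$$Z=b^n,\qquad(b-1)\sum_\tau X_\tau=Z-1,\qquad\sum_\tau s(X_\tau)=n.$$

Every carry lowers the digit sum, so this addition has no carries. Hence, in each of the $n$ places, one $X_\tau$ has digit $1$ and the others have digit $0$. Writing $[\cdot]$ for the indicator of a condition, the selected transitions form an accepting run iff, for every state $\pi$,

$$[\pi\text{ initial}]\,Z+\sum_{\tau\text{ enters }\pi}X_\tau=b\sum_{\tau\text{ leaves }\pi}X_\tau+[\pi\text{ final}].$$

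Now $\mathrm{val}(w)$ is linear in the $X_\tau$, and $\mathrm{cnt}(w)$ is linear in the $s(X_\tau)$. So $\Theta$ can be expressed, with extra variables for congruences. Since $n<\hat l+c$, all witnesses are $O(l)$. ∎

### 5.2 Definability of failure sets

**Theorem 2.** *For a finite-state family, every failure set is existentially definable, and a definition can be computed. If $b=2$, every failure set is ultimately periodic.*

*Proof.* Let a word of $\mathcal L$ spell, in parallel and at an admissible depth, the values $t$ and $1$, the constants of the equations, and a value for each unknown. Annotate the letters with the pairs of Lemma 1, and require the hedge equations to hold. This language is regular.

By (2), $b-1$ times each index is linear in $\mathrm{val}(w)$ and $\mathrm{cnt}(w)$. Let $\Theta$ express the remaining equations, that the value of $A$ is below $t$, and that $|w|=l+1$. Some solution of the equations puts $A$ below $t$ iff the least one does. So this system defines the failure set, and Lemma 3 applies.

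If $b=2$, then $d_i=g_i$ at every position holding a hedge. The second sum in (2) is then bounded and can be tracked by an automaton. Linear inequalities in $\mathrm{val}(w)$ are regular conditions (Büchi 1960). Hence, the failure set is $\{|w|-1:w\in\mathcal L'\}$ for a regular language $\mathcal L'$, and is ultimately periodic. ∎

### 5.3 Computing with one hedge

For the rest of Section 5, assume $p=q\ge2$, so that $b=2q$.

Number the children of each term $0,\dots,b-1$, starting with the truest. This identifies $H_l(c^+)$ with the set $\mathcal T_l$ of digit words of length at most $l$; the empty word $\varepsilon$ is $c^+$. The translation is finite-state. Write $u\prec v$ if $u$ is truer than $v$. Words that differ at a common position are ordered by their first differing digit, and $udw\prec u$ iff $d<q$.

Let $\rho_m(u)$ be the number of words of $\mathcal T_m$ preceding $u$, and put

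$$\mathrm{off}_m(u)=\sum_{i=1}^{|u|}\big(u_iS_{m-i}+[u_i\ge q]\big).$$

Then

$$\rho_m(uw)=\mathrm{off}_m(u)+\rho_{m-|u|}(w). \tag{4}$$

The loss of $u$ at depth $l$ is $1+\rho_l(u)$. In particular, the term $0^{i-1}$ has loss $qS_{l-i}+1$. So Łukasiewicz conjunction with this fixed term changes the $i$-th digit of a word from $0$ to $q$.

A monotone partial map $g$ on $\mathcal T_m$ is extended to a monotone total map by rounding down:

$$\tilde g(u)=\max\nolimits_\prec\big(\{0^m\}\cup\{g(v):v\in\mathrm{dom}\,g,\ v\preceq u\}\big).$$

Maps are given for all $m$, and "finite-state" refers to words padded to length $m$. If $g$ is finite-state, so is $\tilde g$.

**Lemma 4.** *Let $g_1,\dots,g_r$ be monotone finite-state partial maps, and put $\kappa=r+2$. There are a finite-state family of inverse mappings and body formulae $B_i(X)$ such that, at depth $l=m+\kappa$, if $X$ has value $0^\kappa u$, then $B_i(X)$ has value $0^\kappa\tilde g_i(u)$. The formulae use only $X$, atoms with fixed truth values, $\wedge_L$ and $h_{-1}$.*

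*Proof.* Let $e_i=0^{i-1}q\,0^{r-i}$; here exponents denote repetition of digits. Define a partial map by

$$G(0\,0\,q^r\,u)=0^\kappa u,\qquad G(0\,q\,e_i\,u)=0\,0\,e_i\,\tilde g_i(u).$$

It is monotone and finite-state, and $G(v)\prec v$. So $\tilde G$ maps the set $H_l(h_qc^+)$ of words beginning with $0$ into itself and never lowers truth. For $l<\kappa$, take the identity instead.

For every hedge $h$, put $h^-(x)=c^+$ when $x$ lies between $c^+$ and $hc^+$, inclusive. For weakening $h$ and $x\in H_l(h_qc^+)$, put $h^-(x)=\tilde G(x)$. In all other cases put $h^-(x)=x$. These maps are monotone and finite-state, and they satisfy (1).

The formula $B_i$ performs the steps

$$0^\kappa u\ \mapsto\ 0\,q\,e_i\,u\ \mapsto\ 0\,0\,e_i\,\tilde g_i(u)\ \mapsto\ 0\,0\,q^r\,\tilde g_i(u)\ \mapsto\ 0^\kappa\tilde g_i(u).$$

The first and third steps are conjunctions with fixed terms, and the others apply $h_{-1}$. ∎

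From now on, we omit the prefix $0^\kappa$, the subscript $m$ and the tildes. Our maps will include the $\prec$-predecessor $\mathrm{pred}$. Put $u\oplus v=\wedge_L(u,\mathrm{pred}(v))$. Then $\rho(u\oplus v)=\rho(u)+\rho(v)$, provided that $v\ne0^m$ and the sum is less than $S_m$.

### 5.4 Storing numbers in truth values

Consider the following pairs of digits.

| | role 1 | role 2 | role 3 | excess |
|---|---|---|---|---|
| $\eta$ | $(0,b-1)$ | $(0,b-1)$ | $(1,b-2)$ | $0$ |
| $\theta^{0}$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $0$ |
| $\theta^{+1}$ | $(0,q)$ | $(0,q)$ | $(1,0)$ | $+1$ |
| $\theta^{-1}$ | $(0,1)$ | $(0,q-1)$ | $(0,q)$ | $-1$ |

A pair $(d,d')$ contributes $d(bS_i+1)+d'S_i+[d\ge q]+[d'\ge q]$ to $\mathrm{off}$, where $i$ depends on its position. The *excess* is the contribution of roles 1 and 2 minus that of role 3. Since $1<q\le b-2$, it has the stated value at every position. A subscript will select the role.

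Take five letters $\mathtt x>\mathtt o>\mathtt y>\#>\dashv$. A *cell* is a word $\mathtt x^{a}\mathtt o^{c}\mathtt y^{y}\#$; it *stores* $y$ and is *selected* if $a=1$. A *list* $\Lambda$ is a sequence of cells followed by $\dashv$. Lists are ordered lexicographically, and none is a proper prefix of another.

We use four *weightings* $\omega$ of the letters of a list. The weightings $\pm\mathrm{all}$ give every letter weight $\pm1$. The weightings $\pm\mathrm{sel}$ give weight $\pm1$ to each $\mathtt y$ in a selected cell, and $0$ to the other letters. Let $\omega(\Lambda)$ be the total weight.

For a role $\iota$, encode the $n$-th greatest letter, when it has weight $\delta$, by the twelve digits

$$(00)^{n-1}\,\eta_\iota\,(00)^{5-n}\,\theta^\delta_\iota.$$

This gives a word $F_\iota^\omega(\Lambda)$. Let $F(\Lambda)$ be the encoding in role 1 with all weights zero. The weight of a letter depends only on the list up to that letter, and greater letters have greater blocks. So each encoding preserves the strict order of lists, whatever digits are appended. The table gives

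$$\mathrm{off}(F_1^\omega(\Lambda))+\mathrm{off}(F_2^\omega(\Lambda))=\mathrm{off}(F_3^\omega(\Lambda))+\omega(\Lambda). \tag{5}$$

For a list with $N$ letters, put $j=m-12N$. We consider only lists with $j\ge1$. For $|z|<S_{j-1}$, let $\langle\Lambda;z\rangle$ be the word $u$ with

$$\rho(u)=\mathrm{off}(F(\Lambda)1)+z.$$

It begins with $F(\Lambda)1$ if $z\ge0$, and with $F(\Lambda)0$ otherwise. We call $z$ its *offset*.

Put $\nu=m\bmod24$. A *start word* is a word $\langle\Lambda;0\rangle=F(\Lambda)1\,0^{j-1}$ such that $\Lambda$ contains no $\mathtt x$ and $j>\nu$. For a start word, write $j=12N'+\nu$.

Finally, obtain $\Lambda^+$ from $\Lambda$ by changing the first $\mathtt o$ into $\mathtt x$ in the first cell, and in every cell whose predecessor in $\Lambda$ contains an $\mathtt x$. It is undefined if one of these cells has no $\mathtt o$. After $i$ applications to a list without $\mathtt x$, only the $i$-th cell, if present, is selected.

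This operation is strictly monotone. Compare two lists after their common initial cells. If one ends there, it remains the smaller. Otherwise, their next cells are both unchanged, or both change from the shape $\mathtt x^a\mathtt o\gamma$ to $\mathtt x^{a+1}\gamma$. Before and after the change, such cells are ordered first by $a$ and then by $\gamma$.

We now list the *primitive maps*.

1. The successor, the predecessor, and their $\nu$-th iterates.
2. For each weighting $\omega$, the maps $F(\Lambda)w\mapsto F_1^\omega(\Lambda)w$, $\;F(\Lambda)w\mapsto F_2^\omega(\Lambda)0^j$, and $F_3^\omega(\Lambda)w\mapsto F(\Lambda)w$.
3. The map $\mathrm{Next}:F(\Lambda)w\mapsto F(\Lambda^+)w$, and its inverse $\mathrm{Back}$.
4. The map $F(\Lambda)1w\mapsto F(\Lambda)1w'$, where $w\in\{0,1\}^{j-1}$ and $w'$ has $q$ in place of each $1$, and its inverse.
5. The identity on start words and, for both signs, the maps $f_1^\pm$, $f_2^\pm$ and $(f_3^\pm)^{-1}$, where on start words
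$$f_\iota^\pm\langle\Lambda;0\rangle=F_\iota^{\pm\mathrm{all}}(\Lambda)\,\big(0^{10}\theta_\iota^{\mp1}\big)^{N'}\,0^\nu.$$

All are monotone by the remarks above. All are finite-state: those in item 1 are definable from the order, the others act block by block, and an automaton can guess and verify $\nu$.

The *universal family* is the one obtained by applying Lemma 4 to these finitely many maps. It depends only on the hedge algebra.

### 5.5 Realisation of definable sets

**Theorem 3.** *Let $p=q\ge2$, and use the universal family. From an existential definition of a set $U$, one can compute a propositional program $\mathcal P$, an atom $A$, a truth value $t$ and a number $k$ such that the admissible depths are the $l\ge k$, and the failure set is $\{l\in U:l\ge k\}$.*

*Proof.* There are four steps.

*Step 1: replacing digit sums.* For finite $I\subseteq\mathbb N$, put $\sigma(I)=\sum_{i\in I}S_i$ and $\sigma'(I)=q\sigma(I)+|I|$. These are the values of $\rho$ on the full-length words having digit $1$, respectively $q$, in the places $I$ counted from the right, and $0$ elsewhere. Thus, $\sigma$ and $\sigma'$ induce the same strict order on finite sets.

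For $z\ge0$, let $Q(z)=\sigma'(I)$ for the last $I$ with $\sigma(I)\le z$. Let $Q'(z)=\sigma(I)$ for the last $I$ with $\sigma'(I)\le z$. Then

$$Q(z)\ge z'\ \text{ and }\ Q'(z')\ge z\iff(z,z')=(\sigma(I),\sigma'(I))\text{ for some }I.$$

Indeed, each inequality on the left orders the two sets involved, in opposite ways. The sets therefore coincide, which forces equality. The converse is immediate.

Also, $(b-1)\sigma(I)+|I|=b\sum_{i\in I}b^i$. Hence, "$u$ has only digits $0,1$, and $v=s(u)$" is equivalent to

$$\exists z\,\big[(b-1)z+v=bu,\ \ Q(z)\ge qz+v,\ \ Q'(qz+v)\ge z\big].$$

In general, $v=s(u)$ iff $(u,v)$ is a sum of $b-1$ pairs of this kind, since adding $b-1$ numbers with digits $0,1$ causes no carries.

By Lemma 3, $U$ is therefore a finite union of sets defined by conjunctions of conditions

$$\lambda\ge0,\qquad Q(\lambda)\ge\mu,\qquad Q'(\lambda)\ge\mu. \tag{6}$$

Here $\lambda,\mu$ are integer affine forms in $l$ and witnesses $x_1,\dots,x_n$, with $n\ge1$. The arguments of $Q,Q'$ have nonnegative coefficients, and the witnesses can be taken at most $Cl$ for a computable integer $C\ge1$.

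It suffices to treat one conjunction, as long as $t$ is always the same. For the union, take disjoint copies of the programs and define $A$ as the Gödel conjunction of their query atoms.

*Step 2: the shape of the program.* The query atom $X$ has the fact $(X.0^\kappa)$, and $t=0^{\kappa+12}$. A *test* is an expression $\Phi(X)$ built from primitive maps and $\oplus$. For each test, add the rule $(X\leftarrow_G\Phi(X).1)$. Subexpressions and fixed terms are named by auxiliary atoms, each defined by one rule or fact.

A word $u$ *passes* a test if this rule holds when $X$ has value $u$ and the auxiliary atoms have their computed values. When $\Phi(u)\in\mathcal T_m$, this means $u\preceq\Phi(u)$.

The answer $t$ fails iff some $u$ with $0^{12}\prec u\preceq\varepsilon$ passes all tests. Indeed, such a word gives a model with $X$ below $t$. Conversely, if the answer fails, the least model supplies such a word. Note that all start words lie in this interval, and $0^m$ does not.

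*Step 3: tests of the format.* The first test is the extended identity on start words. Only a start word $u=\langle\Lambda;0\rangle$ passes it.

The next two tests are $(f_3^\pm)^{-1}\big(f_1^\pm(u)\oplus f_2^\pm(u)\big)$. Both summands begin with $0$, so the sum is exact. By the table,

$$\rho(f_1^\pm(u))+\rho(f_2^\pm(u))=\rho(f_3^\pm(u))\pm(N-N').$$

Since $f_3^\pm$ is strictly monotone, $u$ passes both tests iff $N=N'$, that is, iff

$$l=\kappa+24N+\nu. \tag{7}$$

The fourth test is $\mathrm{Back}^{2n}\mathrm{Next}^{2n}(u)$. The extended maps have two properties:

- $\mathrm{Back}(\mathrm{Next}(v))\preceq v$, and for $v\ne0^m$ equality holds iff $v$ is in the domain of $\mathrm{Next}$.
- If $v$ is in that domain and $v'\prec\mathrm{Next}(v)$, then $\mathrm{Back}(v')\prec v$.

By induction on the exponent, $u$ passes iff the operation $\Lambda\mapsto\Lambda^+$ can be applied $2n$ times.

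*Step 4: tests of the conditions.* Suppose $u$ passes these four tests. For $i\le2n$, let $y_i$ be the number stored in the $i$-th cell, or $0$ if there is no such cell. The following operations on $\langle\Lambda;z\rangle$ are exact as long as all offsets have absolute value below $S_{j-1}$.

- The maps in item 1 add $\pm1$ or $\pm\nu$ to $z$.
- Apply the first two maps in item 2, combine the results by $\oplus$, and apply the third. By (4) and (5), this adds $\omega(\Lambda)$ to $z$. In particular, we can add $\pm N$.
- Doing the same with $\pm\mathrm{sel}$, after $\mathrm{Next}^i$ and before $\mathrm{Back}^i$, adds $\pm y_i$.
- For $z\ge0$, the maps in item 4 replace $z$ by $Q(z)$ or $Q'(z)$.

Put $B=48nC$, and read the witnesses as $x_i=By_{2i-1}+y_{2i}$. By (7), we can add any fixed affine form in $l,x_1,\dots,x_n$ to the offset. For each condition in (6), add a test that computes the offset $\lambda$, $Q(\lambda)-\mu$ or $Q'(\lambda)-\mu$, starting from $0$. The word $u$ passes it iff the condition holds.

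We have $y_i\le l$ and $Q(z),Q'(z)\le(q+1)z$, so all offsets that arise are $O(l)$. By (7), $j\ge m/2$. Thus, above a computable depth all operations are exact, and a word passing every test proves that $l$ satisfies the conjunction.

Conversely, suppose there are witnesses $x_i\le Cl$. Store their quotients and remainders modulo $B$ in $2n$ cells, each with $2n$ letters $\mathtt o$ and no $\mathtt x$. This list has at most

$$l/48+nB+2n(2n+1)+1$$

letters, which is at most $\lfloor m/24\rfloor$ above a computable depth. Pad it to exactly that length with further letters $\mathtt o$. Its start word passes every test.

Finally, choose $k\ge\kappa+12$ above both computed depths, and add a fact about a new atom whose truth value has $k$ hedges. ∎

For a definition already in the form of Lemma 3, both $k$ and the size of the program are polynomial in $C$ and in the length of the definition, with coefficients written in unary.

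**Example 2.** In the running algebra with the universal family, there is a program whose answer fails exactly at the admissible depths that are powers of $4$; take the formula $s(l)=1$. There is another whose answer fails exactly at the admissible depths with even base-4 digit sum.

## 6 Applications

### 6.1 Checking that the depth does not matter

**Theorem 4.** *Given automata for a finite-state family, a program, a ground query and an answer, one can decide whether the answer is correct at every depth, and whether it is correct at all but finitely many depths. When these data are fixed, correctness at depth $l$ is decidable in time polynomial in $\log l$.*

*Proof.* Delete the conjunct $|w|=l+1$ from the system in Theorem 2. The failure set is nonempty, or infinite, iff the resulting system has a solution, or infinitely many. Lemma 2 decides both questions.

For the last assertion, it suffices to test a fixed normalised short system. There are polynomially many count vectors of words of length $n<\hat l+c$. Fix one. The remaining conditions are inequalities $\lambda(\mathrm{val}(w))\ge a$, where $a$ has $O(\hat l)$ digits.

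Search through the prefixes $u$ of $w$, recording the automaton state, $\mathrm{cnt}(u)$, and the integers

$$\lambda(\mathrm{val}(u))-\lfloor a/b^{\,n-|u|}\rfloor.$$

Each letter multiplies such an integer by $b$ and adds a bounded amount. Once its absolute value exceeds a constant, its sign is final and only the sign need be kept. So the search has polynomially many states. ∎

By comparison, the bound of Le et al. (2009) on the number of fixpoint iterations is proportional to $b^l$.

### 6.2 Searching for a suitable depth

A *Parikh automaton* can be presented as a nondeterministic finite automaton with a Presburger condition on how often an accepting run uses each transition. It is undecidable whether such an automaton accepts all words (Klaedtke and Rueß 2003; for this presentation, see Cadilhac et al. 2011).

**Theorem 5.** *Let $p=q\ge2$, and use the universal family.*

*(i) It is undecidable whether an answer for a propositional program is correct at some depth.*

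*(ii) Put $a_0=1$ and $a_{i+1}=b^{a_i}$. For all large $n$, there is a propositional program of size polynomial in $n$ with an answer whose failure set is $\{a_n\}$.*

*Proof.* (i) Given a Parikh automaton, encode its letters by distinct digit blocks of equal length. Encode a word by the number whose expansion is $1$ followed by these blocks. Let $U$ consist of the positive integers that encode no word or encode an accepted word.

Both parts of $U$ are defined by digit systems. The first is a regular condition on digits. For the second, subdivide the transitions so that each reads one digit, and add a transition for the leading $1$. Let $\mathcal L$ be the set of accepting runs, and let $\Theta$ state the Presburger condition and $\mathrm{val}(w)=l$.

Apply Lemma 3 and Theorem 3 to $U$. The automaton rejects some word iff some positive $l<k$ lies outside $U$, or the answer is correct at some depth. The first alternative is decidable by Lemma 2, so the second is not.

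(ii) The set $\{a_n\}$ is defined by $x_0=1$, $x_n=l$ and, for $i<n$,

$$s(x_{i+1})=1,\qquad s(x_{i+1}-1)=(b-1)x_i.$$

After naming subterms, all witnesses are at most $bl$. Theorem 3 and the remark following it give a program of polynomial size, with $k$ polynomial in $n$. For large $n$, we have $a_n\ge k$. ∎

## 7 Conclusions and future work

We have described how answers to ground queries depend on the limit placed on hedges. With tabular inverse mappings, including the standard ones, a single computation at the depth given by Theorem 1 settles correctness at all greater depths.

With finite-state mappings, answers need not stabilise. For algebras with $q\ge2$ hedges of each kind, and with $\wedge_L$ allowed in bodies, Theorems 2 and 3 identify the failure sets exactly, up to finitely many depths. In that setting one can decide whether a conclusion holds at every depth, but not whether it holds at some depth.

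The universal family satisfies the axioms for inverse mappings, but it was built for the proof and is not offered as a model of natural language. Three questions remain open: which linguistically motivated conditions beyond tabularity force stabilisation; whether Theorem 3 extends to $p\ne q$; and whether it holds when the Łukasiewicz t-norm occurs only through implications.
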